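# An O(log log n) Bicriteria Approximation For The Design Of Highly Reliable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the problem of choosing one option for each link of an $n$-node network, at minimum cost, so that independent link failures disconnect the network with probability at most $\beta$. Ball and Lin proposed replacing such a constraint by covering constraints on individual cutsets. We show how to choose the cutsets and their right hand sides, and how to round the resulting integer program, whenever $\beta\le n^{-c}$ for a fixed $c>0$. The result is a randomized polynomial time algorithm whose design costs $O(\log\log n)$ times the optimum and fails with probability at most $(1+O(1/\log n))\beta$. The graph, the costs and the lists of options are arbitrary. The main tool is a rounding theorem for an arbitrary family of cuts whose weights are within a fixed factor of the minimum. It also improves the approximation ratio for capacitated network design, when all pairwise requirements lie within a fixed factor of each other, from $O(\log n)$ to $O(\log\log n)$.

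## 1. Introduction

We consider a network design problem with a constraint on all-terminal reliability. Let $G=(V,E)$ be a multigraph with $n$ nodes. Link $j$ has options $k=0,1,\dots,M_j$, and option $k$ has failure probability $q_{jk}\in(0,1]$ and cost $w_{jk}$. Option 0 is free, and $q_{j0}=1$ models a link that may be left unbuilt. Put $a_{jk}=-\ln q_{jk}$. After discarding dominated options, we may assume that $a_{jk}$ and $w_{jk}$ increase with $k$.

A *design* selects one option for each link. We identify it with the vector $b$ of selected values $a_{jk}$, and write $w(b)$ for its cost. A *cut* is the set $C=\delta(S)$ of links between the two sides of a bipartition $\{S,V\setminus S\}$. Links fail independently, so all links of $C$ fail with probability $e^{-b(C)}$, where $b(C)=\sum_{j\in C}b_j$. Let $u(b)$ be the probability that the working links do not connect $V$. The problem is

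$$\text{(REL)}\qquad \text{Min } w(b)\quad\text{s.t.}\quad u(b)\le\beta .$$

Ball and Lin [1] posed this problem for general coherent systems and noted that they had no direct method for it. They proposed to select a family $\mathcal C$ of cutsets, assign a right hand side $r_C$ to each, and solve the generalized covering program

$$\text{(CV-IP)}\qquad \text{Min } w(b)\quad\text{s.t.}\quad b(C)\ge r_C\ \text{ for } C\in\mathcal C .$$

They proved that CV-IP is polynomially solvable when the cutsets have at most two elements and form a bipartite graph. They left open how $\mathcal C$ and the $r_C$ should be chosen, and how the solution then compares with an optimal solution of REL.

A common right hand side does not suffice. If every link of a cycle fails with probability $\sqrt\beta$, every minimal cutset meets the bound $\beta$, yet for small $\beta$ the network fails with probability about $n^2\beta/2$. Tightening all bounds to $\beta/n^2$ can be arbitrarily expensive, since one cut may be free at failure probability $\beta/2$ and very costly below that. The right hand sides must therefore be optimized together with the design. This produces irregular requirements on an irregular family of cuts, and we must be able to cover those.

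We now state the results. OPT denotes the optimal cost of the problem under discussion, and $\log\log n$ is read as at least 1.

**Theorem 1.** *Fix $c\in(0,1]$. There is a randomized polynomial time algorithm that, given a feasible instance of REL with $\beta\le n^{-c}$, returns with probability at least $1/2$ a design $b$ with*

$$w(b)\le O(\log\log n)\cdot \mathrm{OPT},\qquad u(b)\le\big(1+O(1/\log n)\big)\beta .$$

*The implied constants and the exponent of the running time depend only on $c$.*

Given link weights $h\ge0$ with minimum cut weight $\lambda>0$, we call a cut *$\gamma$-near-minimum* if $h(C)\le\gamma\lambda$.

**Theorem 2.** *Fix $\gamma\ge1$. CV-IP has a randomized polynomial time $O(\log\log n)$-approximation algorithm in each of the following cases.*

*(a) $\mathcal C$ is any family of $\gamma$-near-minimum cuts for given weights $h$, and the $r_C$ are arbitrary.*

*(b) $\mathcal C$ consists of all cuts, each $r_C$ is computable in polynomial time, and $r\le r_C\le\gamma r$ for a given $r>0$.*

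Some excess over $\beta$ in Theorem 1 is unavoidable, because testing $u(b)\le\beta$ is #P-hard under Turing reductions [19]. This remains so for small $\beta$, by interpolation of the reliability polynomial. Some loss in cost is also unavoidable. With link failure probability $q=8^{-n}$ and $\beta=2^nq^2$, REL becomes the 2-edge-connected spanning subgraph problem, which is APX-hard [11], even if $\beta$ may be exceeded by a constant factor.

Earlier work on REL includes branch and bound [12] and exact methods for a budgeted version on series-parallel graphs [4]. We know of no published approximation guarantee for REL on general graphs.

The closest work on CV-IP is that of Chakrabarty, Chekuri, Khanna and Korula [7]. They give an $O(\gamma\log n)$-approximation for capacitated network design with all pairwise requirements in $[r,\gamma r]$, which is a special case of Theorem 2(b). Their logarithm comes from independent rounding and a union bound over the near-minimum cuts. There is an $O(\log r)$ bound for a uniform integer requirement [3], and a constant bound for placing one link across every cut below a threshold [2]. Those results depend on treating all small cuts alike, which REL does not allow.

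Section 2 proves the rounding theorem. Section 3 applies it to CV-IP. Section 4 replaces the reliability constraint by covering constraints and proves Theorem 1.

## 2. Rounding For Near-Minimum Cuts

We use three standard facts.

- **(F1)** For fixed $\gamma$, there are $O(n^{2\gamma})$ $\gamma$-near-minimum cuts [14], and they can be listed in polynomial time [18].
- **(F2)** By the Nash-Williams–Tutte theorem, $2h/\lambda$ dominates a convex combination of spanning trees (see [14]). Such a combination can be found by linear programming.
- **(F3)** By Mader's theorem, a simple graph of average degree at least $4f$ has an $(f+1)$-connected subgraph [10, Theorem 1.4.3].

In this section an *item* is an edge with ends in $V$. Items may be parallel, and they are listed in a fixed order.

Suppose that $V$ is linearly ordered. A *gap* is the place between two consecutive nodes. For $S\subseteq V$, let $\partial S$ be the set of gaps with exactly one neighbor in $S$. Our first result says that if $\partial S$ is small, then the first few items crossing $S$ lie in small sets attached to the gaps of $\partial S$. The proof applies sparse connectivity certificates (compare [17]) recursively. The statement is similar in spirit to the fault tolerant connectivity labels of [16].

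**Proposition 1.** *Let $V$ be linearly ordered, let there be $m\ge1$ items, and let $D$ and $H$ be positive integers. Put*

$$p=\lceil\log_2 2m\rceil+1,\qquad f=H+Dp,\qquad \Phi=24f^2p^3 .$$

*In polynomial time one can assign to each gap $g$ a set $K(g)$ of items such that:*

1. *$|K(g)|\le\Phi$;*
2. *for each item $e$, the set $\{g:e\in K(g)\}$ is a union of at most two intervals of gaps;*
3. *if $|\partial S|\le D$, then each of the first $H$ items crossing $S$ lies in $K(g)$ for some $g\in\partial S$.*

**Proof:** The construction proceeds in stages. A stage receives a set $Y$ of items, initially all of them. It *retains* at most half of them for the next stage and disposes of the others.

List the $2|Y|$ ends of the items of $Y$ in the order of their nodes, and build a balanced binary tree on this list. The tree has at most $p$ levels. We call its vertices *blocks*; each block is a run of consecutive ends. A block *spans* a gap if it has ends on both sides of that gap. On each level at most one block spans a given gap.

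Let $\mu=24f^2p$. Rank the ends by the order of their items, breaking ties in a fixed way. Assign each end to the highest block in which it is one of the first $\mu$ ends. Its leaf qualifies, so such a block exists. Each block receives at most $\mu$ ends.

Form an auxiliary multigraph on the blocks that receive ends, in which each item joins the blocks that receive its two ends. Scan the items in order. Retain an item unless it is a loop, or its two blocks are already joined by $f$ internally disjoint paths of retained items. Parallel edges count as different paths.

We claim that at most $|Y|/2$ items are retained. Call a block *crowded* if it contains more than $\mu$ ends. If the root is not crowded, every item is a loop. Otherwise, every block that receives an end is the root or a child of a crowded block. There are at most $2p|Y|/\mu$ crowded blocks, so the auxiliary graph has $N\le 6p|Y|/\mu$ vertices.

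At most $f$ parallel items are retained between two blocks. Moreover, the simple graph underlying the retained items has no $(f+1)$-connected subgraph. Indeed, the last edge to appear in such a subgraph would have had its ends joined by $f$ internally disjoint earlier paths. By (F3), the number of retained items is at most $f\cdot 2fN\le|Y|/2$, which proves the claim.

Put each item that is not retained into $K(g)$ for every gap $g$ spanned by one of its two blocks. This gives property 2. There are at most $p$ stages. In each stage a gap is spanned by at most $p$ blocks, so $|K(g)|\le p^2\mu=\Phi$.

For property 3, let $e$ be one of the first $H$ items crossing $S$, and consider the stage that disposes of $e$. Call a block *pure* if it spans no gap of $\partial S$. All ends in a pure block lie on the same side of $S$, and at most $Dp$ blocks are impure.

Suppose that both blocks of $e$ are pure. They lie on opposite sides of $S$, so $e$ is not a loop. Hence they are joined by $H+Dp$ internally disjoint paths of items earlier than $e$. At most $Dp$ of these paths meet an impure block, and at most $H-1$ use an item crossing $S$. A remaining path never changes sides, which is a contradiction. Thus one of the blocks of $e$ spans a gap $g\in\partial S$, and $e\in K(g)$. ‖

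We now prove the rounding theorem. Its last step is a single round of the quasi-uniform sampling of Varadarajan [20] and of Chan, Grant, Könemann and Sharpe [9]. Proposition 1 supplies the counting bound that this method needs. We write $C\cap[i]$ for the set of items, among the first $i$, that cross the cut $C$.

**Proposition 2.** *Fix $\gamma$, and let $\mathcal C$ be a family of $\gamma$-near-minimum cuts for given weights $h$. Let the items have costs $\omega_e\ge0$ and masses $y_e\in[0,1]$. In polynomial time, with probability at least $1/2$, one can find a set $F$ of items with $\omega(F)\le O(\log\log n)\sum_e\omega_ey_e$ and*

$$|F\cap C\cap[i]|\ \ge\ \lfloor y(C\cap[i])\rfloor\qquad\text{for all } C\in\mathcal C\text{ and all } i. \tag{1}$$

**Proof:** Put every item with $y_e>1/4$ into $F$ and set it aside. Such an item costs at most $4\omega_ey_e$, and it adds at least as much to the left side of (1) as to the right.

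For each $C$, divide the remaining items crossing $C$, in order, into *segments*. Each segment is a shortest run of mass at least $1/2$, and so has mass at most $3/4$. A final run of mass less than $1/2$ is ignored. A prefix of mass at least an integer $t$ contains the first $t$ segments. It therefore suffices that, for every $t$, the first $t$ segments contain at least $t$ members of $F$.

By (F1), we can choose an integer $\Lambda=O(\log n)$ with

$$|\mathcal C|\Big(\sum_{t>\Lambda}e^{-t/4}+2\Lambda e^{-\Lambda/16}\Big)\le \frac1{10}. \tag{2}$$

Add each item to $F$ independently with probability $4y_e$. The first $t$ segments of a cut receive at least $2t$ items in expectation. By the Chernoff bound, they receive fewer than $t$ with probability at most $e^{-t/4}$. This takes care of all $t>\Lambda$. Call the first $\Lambda$ segments of each cut *early*. It remains to place one item in every early segment.

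*Discretization.* For each item $e$ in some early segment, make $\Lambda$ independent trials, each producing a copy of $e$ with probability $y_e$. Let $X$ be the set of copies, ordered as their originals. An early segment has between $\Lambda/4$ and $2\Lambda$ copies, except with probability $2e^{-\Lambda/16}$. By (2), with probability at least $9/10$ this holds for all early segments and the preceding step also succeeds.

Assume so. Then $|X|\le2\Lambda^2|\mathcal C|$. The copies in the early segments of $C$ are among the first $H=2\Lambda^2$ members of $X$ that cross $C$.

*Orders.* Following [14], draw $T=\lceil\log_2(20|\mathcal C|)\rceil$ independent spanning trees from the distribution in (F2). A cut in $\mathcal C$ contains at most $2\gamma$ edges of such a tree in expectation, and hence at most $4\gamma$ with probability at least $1/2$. In that event $|\partial S|\le D:=\lceil8\gamma\rceil$ in a depth-first order of the tree, because a depth-first walk traverses each edge twice. With probability at least $19/20$, every $\delta(S)\in\mathcal C$ has $|\partial S|\le D$ in one of the $T$ orders. Assume this too, and apply Proposition 1 to $X$ in each order. Then $\Phi=(\log n)^{O(1)}$.

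*Pieces.* Rank $X$ by decreasing cost, breaking ties in a fixed way, and let $X_i$ consist of the $i$ most expensive copies. Put $\rho=\lceil\Lambda/(4D)\rceil$. By property 3, each early segment has at least $\rho$ copies in a single set $K(g)$ of an order that suits its cut. Choose such a set, and call the $\rho$ most expensive copies of the segment in it the *piece* of that segment.

We claim that at most $Qi$ distinct pieces are contained in $X_i$, where

$$Q=5T(2\Phi)^{D+2}.$$

A piece contained in $X_i$ consists of the $\rho$ most expensive copies of its segment in $K(g)\cap X_i$. It is therefore determined by the following data.

- The order, which has $T$ possibilities.
- The set $K(g)\cap X_i$. By property 2, this has at most $4i+1\le5i$ possibilities.
- The subset of $K(g)\cap X_i$ that crosses the cut. The set has at most $2\Phi$ end nodes, and the side changes at most $D$ times along them. This gives at most $(2\Phi)^D$ possibilities.
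- The interval of this subset, in item order, that belongs to the segment. This has at most $\Phi^2$ possibilities.

The claim follows.

*Sampling and repair.* Let $s=4D\ln(Q\Lambda)$, so that $s=O(\log\log n)$. Select each copy independently with probability $\min\{1,s/\Lambda\}$. For each distinct piece that is missed, also select its last member in the cost ranking. Add the originals of all selected copies to $F$. Every early segment is now hit.

A piece is missed with probability at most $e^{-s\rho/\Lambda}\le1/(Q\Lambda)$. Let $\nu_i$ be the number of distinct pieces whose last member is the $i$-th copy in the cost ranking, and let $\omega_{(i)}$ be the cost of that copy. The claim gives $\nu_1+\dots+\nu_i\le Qi$. Since the $\omega_{(i)}$ are non-increasing, summation by parts gives $\sum_i\nu_i\omega_{(i)}\le Q\,\omega(X)$.

Given $X$, the expected cost of sampling and repair is thus at most $(s+1)\omega(X)/\Lambda$. Also $\mathbb E\,\omega(X)\le\Lambda\sum_e\omega_ey_e$. Markov's inequality completes the proof. ‖

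## 3. Covering With Arbitrary Right Hand Sides

We now pass from counting items to adding their contributions. Introduce a variable $x_{jk}\in[0,1]$ for each option $k\ge1$, and write $wx=\sum w_{jk}x_{jk}$. For a design $d$ and a number $R>0$, define

$$L_C(x;d,R)=\sum_{j\in C}\sum_{k\ge1}\min\{(a_{jk}-d_j)^+,R\}\,x_{jk}.$$

If $x$ is the incidence vector of a design $b$ with $b(C)\ge d(C)+R$, then $L_C(x;d,R)\ge R$. These are the knapsack cover inequalities of Carr, Fleischer, Leung and Phillips [5], written for lists of options.

Given $x$, define the *threshold design* $d(x)$ as follows. Link $j$ receives the largest $k\ge1$ with $\sum_{k'\ge k}x_{jk'}\ge1/12$, or option 0 if there is no such $k$. Since costs increase with $k$, we have $w(d(x))\le12\,wx$.

The next proof converts sizes into prefixes of a list, following the idea of Chakrabarty, Grant and Könemann [8].

**Proposition 3.** *Let $\mathcal C$ be as in Proposition 2, let $x$ and right hand sides $r_C$ be given, and put $d=d(x)$. Suppose that*

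$$L_C(x;d,R_C)\ge R_C/2\qquad\text{whenever } C\in\mathcal C \text{ and } R_C:=r_C-d(C)>0. \tag{3}$$

*Then in polynomial time, with probability at least $1/2$, one can find a design $b$ with $b(C)\ge r_C$ for all $C\in\mathcal C$ and $w(b)\le O(\log\log n)\,wx$.*

**Proof:** For each link $j$, group the options with $a_{jk}>d_j$ according to the integer $i$ for which $2^i\le a_{jk}-d_j<2^{i+1}$. Each nonempty group gives one item $e$ parallel to $j$. This item has *size* $\sigma_e=2^i$, and it stands for the cheapest option of the group, whose cost it takes. Its mass $y_e$ is 12 times the sum of the $x_{jk}$ in the group. By the definition of $d$, we have $y_e\le1$. Also $\sum_e\omega_ey_e\le12\,wx$.

List the items by non-increasing size and apply Proposition 2. Fix $C$ with $R=R_C>0$. By (3), the items crossing $C$ satisfy $\sum_e y_e\min\{\sigma_e,R\}\ge3R$. The items of size greater than $t$ form a prefix of the list, so (1) gives

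$$\sum_{e\in F\cap C}\min\{\sigma_e,R\}=\int_0^R\big|\{e\in F\cap C:\sigma_e>t\}\big|\,dt\ \ge\ 3R-R=2R .$$

Give each link the option of its largest item in $F$, or its option in $d$ if it has no item in $F$. The sizes on one link are distinct powers of two, so the largest is at least half of their sum. Hence $b(C)\ge d(C)+R=r_C$. ‖

**Proof of Theorem 2(a):** Try $B=0$, and every power of two times the smallest positive cost, up to twice the sum of all costs. One of these values satisfies $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

Consider the polytope defined by $wx\le B$ and by the inequalities $L_C(x;d,r_C-d(C))\ge r_C-d(C)$, for all $C\in\mathcal C$ and all designs $d$ with $d(C)<r_C$. It is nonempty when $B\ge\mathrm{OPT}$. As in [5] and [7], run the ellipsoid method, but at each query point $x$ test only the cost bound, the variable bounds and the inequalities with $d=d(x)$. A failed test supplies a separating inequality. Thus, if the polytope is nonempty, a point passing all tests is found in polynomial time. Round this point by Proposition 3, and return the cheapest feasible design found over all $B$. ‖

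To use part (a), we need weights under which the relevant cuts are near-minimum. An inexpensive preliminary design provides them.

**Proposition 4.** *Suppose that some design $b^*$ has $b^*(C)\ge r>0$ for all cuts. In polynomial time one can find a design $b^0$ with $b^0(C)\ge r/16$ for all cuts and $w(b^0)\le9w(b^*)$.*

**Proof:** Turn each option with $a_{jk}>0$ into an item of cost $w_{jk}$. Its size is the largest number $r2^{-i}\le a_{jk}$ with $i\ge0$ an integer. For each link and size, keep only the cheapest item. The design $b^*$ yields a set $I^*$ of items that costs at most $w(b^*)$ and has total size at least $r/2$ across every cut.

Scan the items by increasing ratio of cost to size. Accept an item if its ends are separated by a cut across which the accepted items have total size less than $r/8$.

Fix $\theta\ge0$, and pause after the items of ratio at most $\theta$. Call two nodes equivalent if no cut of accepted size less than $r/8$ separates them, and let $N$ be the number of classes. If $N=1$, no further item is accepted. Suppose $N\ge2$.

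All classes can be separated by $N-1$ cuts of accepted size less than $r/8$. Every scanned item joining different classes has been accepted, so these items have total size at most $(N-1)r/8$. The items of $I^*$ joining different classes have total size at least $Nr/4$. Hence the items of $I^*$ with ratio greater than $\theta$ have total size at least $Nr/8$. Taking $\theta$ large shows that $N=1$ at the end of the scan.

Now consider the items accepted after the pause, as edges between the classes. In any set of classes containing such an edge, take the one accepted last. The cut that caused its acceptance splits no class. It divides the set into two parts, joined by such edges of total size less than $r/8+r$. By induction, the items accepted after the pause have total size at most $9(N-1)r/8$.

Thus, for every $\theta$, the accepted size with ratio greater than $\theta$ is at most 9 times the corresponding size in $I^*$. Integrating over $\theta$ bounds the accepted cost by $9w(b^*)$. Give each link the option of its largest accepted item, if it has one. This preserves at least half of the accepted size on each link, so $b^0(C)\ge r/16$. ‖

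After computing $b^0$ we *rebase* the instance: we discard the options below $b^0_j$, and make $b^0_j$ the free option 0. Raising a link never destroys feasibility, so rebasing does not increase OPT.

**Proof of Theorem 2(b):** Compute $b^0$ and rebase. Only cuts with $b^0(C)<\gamma r$ can still be violated. These are $16\gamma$-near-minimum for the weights $b^0$. List them by (F1) and apply part (a). ‖

## 4. Substitution For The Reliability Constraint

Throughout this section, $r=\ln(1/\beta)$ and $\log$ denotes the logarithm to base 2. We ignore numerical precision, since changing every $e^{-b(C)}$ by a factor $1+O(1/n)$ is absorbed by the error term in Theorem 1.

For any vector $b\ge0$, let

$$z(b)=\sum_Ce^{-b(C)},$$

where the sum runs over all cuts. Clearly $u(b)\le z(b)$. We need the following converse, due to Karger [15], in the form given in [6, Lemma 2.1].

- **(F4)** For every $\eta>0$ and all $n\ge n_0(\eta)$, if $u(b)\le n^{-\eta}$ then $z(b)\le(1+2/\log n)\,u(b)$.

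The cited lemma treats multigraphs with a common failure probability. It gives $(1-1/\log n)z\le u$ below a threshold at which $u=n^{-O(1/\log\log n)}$. General $b$ follows by taking parallel copies and passing to the limit.

We also need to know that heavy cuts contribute little to $z$. Karger [13] derives this from cut counting when a minimum cut fails with probability at most $n^{-2-\varepsilon}$. The next two propositions reach every inverse polynomial failure probability.

**Proposition 5.** *Let $0<\eta\le1$, $n^\eta\ge2$ and $W=12(\ln n)/\eta$. If $u(b)\ge1/n$, then*

$$\sum_{C:\ b(C)\le W}e^{-b(C)}\ \ge\ \tfrac14\,n^{-12\eta}\,u(b).$$

**Proof:** Let each link $j$ start working at an independent exponential time of rate $b_j$. The state at time 1 is the random network defined by $b$. Let $\kappa(\tau)$ be the expected number of components at time $\tau$, minus one. Then $\kappa$ is non-increasing, $\kappa(0)=n-1$ and $\kappa(1)\ge u(b)$. Moreover, $-\kappa'(\tau)$ is the expected total weight of the links joining different components.

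Call a component *proper* if it is not $V$, and let $N(\tau)$ be the expected number of proper components. Then $\kappa\le N\le2\kappa$. The expected sum of $b(\delta(S))$ over proper components $S$ is $-2\kappa'$.

A proper component $S$ at time $\tau=1-s$ is still a component at time 1 with probability $e^{-sb(\delta(S))}$. By Jensen's inequality,

$$2\kappa(1)\ \ge\ N(1)\ \ge\ N(\tau)\,e^{2s\kappa'(\tau)/N(\tau)}\ \ge\ \kappa(\tau)\,e^{2s\kappa'(\tau)/\kappa(\tau)} .$$

Put $\varphi(s)=\ln\big(\kappa(1-s)/(2\kappa(1))\big)$. The inequality says that $\varphi(s)\le2s\varphi'(s)$, so $\varphi(s)/\sqrt s$ is non-decreasing on $(0,1]$. Since $\varphi(1)\le2\ln n$, we get $\varphi(\eta^2)\le2\eta\ln n$. Also $\varphi(0)=-\ln2\ge-\eta\ln n$. Hence $\varphi'(s)\le3(\ln n)/\eta$ for some $s\in(0,\eta^2)$.

At the corresponding time $\tau=1-s$ we have $-2\kappa'/N\le2\varphi'(s)\le W/2$. By Markov's inequality, the expected number of proper components with $b(\delta(S))\le W$ is at least $N(\tau)/2\ge u(b)/2$. Each failed cut accounts for at most two of them, so

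$$\sum_{C:\ b(C)\le W}e^{-\tau b(C)}\ge u(b)/4 .$$

Replacing $\tau$ by 1 multiplies each term by at least $e^{-\eta^2W}=n^{-12\eta}$. ‖

**Proposition 6.** *Fix $c\in(0,1]$ and put $\alpha=3200/c^2$. Let $n$ be sufficiently large in terms of $c$, and let $\beta\le n^{-c}$. If $\sum_{b(C)\le\alpha r}e^{-b(C)}\le2\beta$, then $\sum_{b(C)>\alpha r}e^{-b(C)}\le\beta^2$.*

**Proof:** Put $\eta=c/40$, so that $\alpha=2/\eta^2$, and let $b'=(1-\eta^2)b$.

Suppose that $u(b')\ge n^{-\eta}$. By Proposition 5, the cuts with $b'(C)\le W$ contribute at least $n^{-13\eta}/4$ to $z(b')$. Each of these cuts has $b(C)\le2W\le\alpha r$, because $r\ge c\ln n$. Each also has

$$e^{-b(C)}\ge e^{-2\eta^2W}e^{-b'(C)}=n^{-24\eta}e^{-b'(C)} .$$

They therefore contribute at least $n^{-37\eta}/4$ to $z(b)$. For large $n$ this exceeds $2n^{-40\eta}\ge2\beta$, contrary to the hypothesis.

Hence $u(b')<n^{-\eta}$, and (F4) gives $z(b')\le1$. It follows that

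$$\sum_{b(C)>\alpha r}e^{-b(C)}\le e^{-\eta^2\alpha r}z(b')\le\beta^2. \qquad ‖$$

We can now choose the cutsets and their right hand sides.

**Proof of Theorem 1:** Every feasible design has $b(C)\ge r$ for all cuts. If $n$ is bounded in terms of $c$, apply Theorem 2(b) with all $r_C=r$. This gives $u(b)\le2^n\beta$, which is within the stated bound. We may therefore assume that $n$ is large.

*Choice of cutsets.* Compute $b^0$ by Proposition 4, at cost at most $9\,\mathrm{OPT}$, and rebase. Let

$$\mathcal C=\{C:\ b^0(C)\le\alpha r\},\qquad z_{\mathcal C}(b)=\sum_{C\in\mathcal C}e^{-b(C)},\qquad \beta^*=(1+2/\log n)\beta .$$

The cuts of $\mathcal C$ are $16\alpha$-near-minimum for $b^0$. Every design now satisfies $b\ge b^0$, so $\mathcal C$ includes all cuts with $b(C)\le\alpha r$. Suppose that a design satisfies

$$z_{\mathcal C}(b)\le(1+3/\log n)\beta. \tag{4}$$

Then Proposition 6 gives $u(b)\le z_{\mathcal C}(b)+\beta^2\le(1+4/\log n)\beta$. It therefore suffices to find an inexpensive design satisfying (4), a condition that we can test. If $\mathcal C$ is empty, $b^0$ is such a design.

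Let $b^*$ be optimal for the rebased instance. By (F4), $z_{\mathcal C}(b^*)\le\beta^*\le2\beta$. As in Section 3, we try polynomially many values of $B$ and keep the cheapest resulting design that satisfies (4). We analyze a value with $w(b^*)\le B\le2w(b^*)$.

*Choice of right hand sides.* Put $\ell_{\max}=\lceil\log|\mathcal C|\rceil$ and $r_\ell=r+\ell\ln2$. Introduce variables $t_{C\ell}\in[0,1]$ for $C\in\mathcal C$ and $0\le\ell\le\ell_{\max}$. They are intended to indicate that $b(C)<r_\ell$. Consider the constraints

$$wx\le B,\qquad t_{C0}=0,\qquad \sum_{C}\sum_{\ell}2^{-\ell}t_{C\ell}\le4, \tag{5}$$

$$L_C(x;d,R)\ge R\,(1-t_{C\ell})\qquad\text{for all } C,\ell,d \text{ with } R=r_\ell-d(C)>0. \tag{6}$$

The incidence vector of $b^*$, with the intended values of $t$, satisfies (6). It also satisfies (5). Indeed, $t_{C\ell}=1$ implies $2^{-\ell}<e^{-b^*(C)}/\beta$, so the double sum is at most $2z_{\mathcal C}(b^*)/\beta\le4$. The ellipsoid procedure of Section 3 therefore finds a point $(x,t)$ that satisfies (5), and satisfies (6) for $d=d(x)$.

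Let $\ell(C)$ be the largest $\ell$ with $t_{C\ell}\le1/2$, and set $r_C=r_{\ell(C)}$. Then (3) holds. Either $\ell(C)=\ell_{\max}$ or $t_{C,\ell(C)+1}>1/2$, so

$$\sum_C2^{-\ell(C)}\le|\mathcal C|\,2^{-\ell_{\max}}+4\sum_C\sum_\ell2^{-\ell}t_{C\ell}\le17 .$$

With probability at least $1/2$, Proposition 3 now yields a design $b$ of cost $O(\log\log n)B$ with

$$z_{\mathcal C}(b)\le\sum_Ce^{-r_C}\le17\beta .$$

*Removal of the factor 17.* We finish with the greedy method for submodular covering [21]. While (4) fails, consider all options of cost at most $B$ that improve a link. Buy one that maximizes the decrease in $z_{\mathcal C}$ per unit cost.

Let $\Delta=z_{\mathcal C}(b)-\beta^*$. Raising every link $j$ to $\max\{b_j,b^*_j\}$ would decrease $z_{\mathcal C}$ by at least $\Delta$. This joint decrease is at most the sum of the decreases obtained by raising the links one at a time from $b$. To see this, apply to each cut the inequality $1-\prod_j\xi_j\le\sum_j(1-\xi_j)$, valid for $\xi_j\in[0,1]$.

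The options of $b^*$ cost at most $B$ in total. Hence a greedy step of cost $w$ replaces $\Delta$ by at most $(1-w/B)\Delta\le e^{-w/B}\Delta$. Initially $\Delta\le17\beta$, and $\Delta>\beta/\log n$ as long as (4) fails. The steps before the last thus cost at most $B\ln(17\log n)$, and the last costs at most $B$. Each step raises a link, so there are polynomially many steps.

The final design satisfies (4), and its cost, including that of $b^0$, is $O(\log\log n)\cdot\mathrm{OPT}$. ‖

For highly reliable networks, then, the substitution proposed in [1] succeeds: polynomially many cutset constraints, with right hand sides chosen by a linear program and a short greedy correction, solve the reliability problem to within the bounds of Theorem 1. Such a guarantee cannot be expected for arbitrary coherent systems, where an explicit list of cutsets can encode any set covering problem.

Two questions remain open here. We do not know whether the factor $\log\log n$ can be replaced by a constant. Also, our proof does not cover targets $\beta$ that exceed every fixed negative power of $n$, such as a constant $\beta$, because the parameter $\alpha$ of Proposition 6 is then unbounded.
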